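# CASCADED REGRESSION FOR NONLINEAR CONTEXTUAL BANDITS AND RL: SECOND-ORDER REGRET BELOW THE ELUDER–COVERING PRODUCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for general function approximation scale with the product $d_{\mathcal F}\log N_{\mathcal F}$ of the Eluder dimension and the log-covering number. This product is quadratically too large even for multi-armed bandits. We replace it by a single dimension. For contextual bandits with adaptive contexts and unknown variances, assuming only that the mean is realizable, we prove regret $\widetilde O(\sqrt{D\sum_t\sigma_t^2}+D)$. Up to a factor $(\log N_{\mathcal F})^{o(1)}$, the quantity $D$ is a mixed-norm Eluder dimension. It is at most the usual product and can be as small as its square root. This one theorem gives the minimax exponents for multi-armed, Lipschitz and linear bandits. For every class that takes two values at each point, $D=\widetilde O(d_{\mathcal F})$, which matches the known lower bound. For $q+1$ equally spaced values, $D=\widetilde O(q^2d_{\mathcal F})$. We prove analogous second-order and horizon-free bounds for model-based reinforcement learning. The method is a cascade of regressions, each of which learns only the mistakes that the previous one made on a thin subsample.

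## 1 INTRODUCTION

The standard analysis of exploration with a nonlinear function class has two steps. Estimation gives a confidence set of squared radius $\log N_{\mathcal F}$. The Eluder dimension $d_{\mathcal F}$ then converts past error into future error (Russo & Van Roy, 2013). The two costs multiply.

Second-order bounds, which replace the number of rounds by the total variance $\Lambda=\sum_{t\le T}\sigma_t^2$, inherit this product. The sharpest one for unknown variances is due to Anonymous (2025), whose multi-level regression algorithm UCB-MLR has leading term $\sqrt{d_{\mathcal F}\log N_{\mathcal F}\,\Lambda}$. It needs a second class that realizes the second moment of the reward. The lower bound $\Omega(\sqrt{d_{\mathcal F}\Lambda}+d_{\mathcal F})$ of Jia et al. (2024), however, contains no covering number. Since $\log N_{\mathcal F}$ is often as large as $d_{\mathcal F}$, a polynomial gap remains.

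For linear classes the product is the truth. For other basic classes it is not. With $A$ arms it gives $A\sqrt T$ instead of $\sqrt{AT}$, and with Lipschitz rewards it gives the wrong power of $T$. The optimal algorithms for these problems average repeated observations at one point or in one cell. With a general class and adversarial contexts, no point need ever recur. We therefore ask:

*Can a single algorithm for general function classes avoid multiplying the cost of exploration by the cost of estimation?*

We show that it can. Our contributions are as follows.

- **Cascaded regression.** Each level of our procedure labels a thin random subsample of its points. The next level treats the possible lists of labeling mistakes as its function class. The log-cardinality falls geometrically from level to level.
- **Contextual bandits.** UCB-CR has regret $\widetilde O(\sqrt{D\Lambda}+D)$ with no model of the noise (Theorem 4.1). For every class,
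$$D\le(\log N_{\mathcal F})^{o(1)}\min\{d_{\mathcal F}\log N_{\mathcal F},\ d^{(\infty)}_{\mathcal F}\},$$
where $d^{(\infty)}_{\mathcal F}$ is a sup-norm Eluder dimension. For classes of aspect ratio $q$, we get $D=q^2d^{(0)}_{\mathcal F}$, where $d^{(0)}_{\mathcal F}\le d_{\mathcal F}$ is the Eluder dimension of the noiseless problem. The resulting leading term is optimal in $q$, $d^{(0)}_{\mathcal F}$ and $\Lambda$ (Theorem 4.2).
- **Reinforcement learning.** The same cascade gives second-order, horizon-free regret (Theorem 5.1). The entropy of the whole model class is replaced by its entropy at a single state-action pair.

Tables 1 and 2 compare these results with earlier work. Our results are statistical: the algorithms are not computationally efficient.

Table 1: Leading regret terms with unknown variances, omitting logarithms.

| Algorithm | Requirement beyond realizable means | Leading term |
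|---|---|---|
| Pacchiano (2025); Jia et al. (2024) | none | $d_{\mathcal F}\sqrt{\log N_{\mathcal F}\,\Lambda}$ |
| DistUCB (Wang et al., 2024) | realizable distributions $\mathcal P$ | $\sqrt{d_{\mathcal P}\log N_{\mathcal P}\,\Lambda}$ |
| UCB-MLR (Anonymous, 2025) | realizable second moments | $\sqrt{d_{\mathcal F}\log N_{\mathcal F}\,\Lambda}$ |
| UCB-CR (Theorem 4.1a) | none | $(\log N_{\mathcal F})^{o(1)}\sqrt{\min\{d_{\mathcal F}\log N_{\mathcal F},d_{\mathcal F}^{(\infty)}\}\Lambda}$ |
| UCB-CR (Theorem 4.1b) | aspect ratio $q$ | $q\sqrt{d_{\mathcal F}\Lambda}$ |

Table 2: Worst-case leading terms for standard classes, omitting logarithms.

| Class | Product bound | This paper | Minimax |
|---|---|---|---|
| $A$ arms | $A\sqrt T$ | $A^{1/2+o(1)}\sqrt T$ | $\sqrt{AT}$ |
| Parities on $d$ bits | $d\sqrt T$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| Lipschitz on $[0,1]^m$ | $T^{\frac{2m+1}{2m+2}}$ | $T^{\frac{m+1}{m+2}+o(1)}$ | $T^{\frac{m+1}{m+2}}$ |
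| Linear in $\mathbb R^d$ | $d\sqrt T$ | $d\sqrt T$ | $d\sqrt T$ |
| Tabular MDPs | $\sqrt{S^3A^2K}$ | $(S^2A)^{1/2+o(1)}\sqrt K$ | $\sqrt{SAK}$ |

**Notations** We write $[n]=\{1,\dots,n\}$. The notation $\widetilde O$ hides polynomial factors in $\log(T/\delta)$ and $\log\log N$. By convention, dimensions are at least $1$, $\log N\ge3$ and $T\ge2$. Maxima in the algorithms are assumed to be attained.

## 2 RELATED WORK

**Second-Order and Horizon-Free Regret** Zhao et al. (2023) obtained both properties for linear models by sorting data into uncertainty levels. Pacchiano (2025) and Jia et al. (2024) extended this to nonlinear bandits, and Anonymous (2025) sorted by estimated variance as well. In those algorithms every level regresses over all of $\mathcal F$ and pays $\log N_{\mathcal F}$. Our levels regress over successively smaller classes. The horizon-free bounds of Huang et al. (2024), Wang et al. (2025) and Anonymous (2025) also contain the product.

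**Removing the Cost of Estimation** For linear rewards with few actions, a factor $\sqrt d$ can be saved (Auer, 2002; see Jin, 2026, for adaptive action sets). For binary classes, Hanneke & Yang (2015) bounded the label complexity of active learning under bounded noise by the star number without a VC factor, using an unlimited pool of unlabeled points. Brakensiek & Guruswami (2025) removed a log-cardinality factor from code sparsification. Their theorem suggested to us that the product should be loose for finitely valued classes.

**Borrowed Techniques** Experts indexed by lists of corrections come from Ben-David et al. (2009). Subsampling uncertain points is related to sensitivity sampling (Wang et al., 2020). Our updates use second-order multiplicative weights (Cesa-Bianchi et al., 2007) and the robust Hellinger test of Baraud & Birgé (2018). The bucketing argument in Lemma E.3 is due to Russo & Van Roy (2013).

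## 3 PRELIMINARIES

**Nonlinear Contextual Bandits** In round $t\in[T]$, an adversary who sees the entire past chooses $\mathcal X_t\subseteq\mathcal X$. The agent picks $x_t\in\mathcal X_t$ and observes $y_t\in[0,1]$. Given the past and $x_t$, the reward has mean $f_*(x_t)$ and an arbitrary unknown variance $\sigma_t^2$. The regret is $\sum_t[\max_{x\in\mathcal X_t}f_*(x)-f_*(x_t)]$.

**Assumption 3.1** (Realizability). The agent knows a class $\mathcal F$ that contains $f_*$.

To treat both of our settings at once, let $\mathcal F$ take values in a space with a metric $\rho\le1$, and write $\rho_x(f,f')=\rho(f(x),f'(x))$. For bandits the space is $[0,1]$ and $\rho(u,v)=|u-v|$.

**Definition 3.2** (Eluder Dimensions). Let $s\in[0,\infty]$. The *mixed Eluder dimension* $d^{(s)}_{\mathcal F}(\epsilon)$ is the largest $n$ for which there are $e\ge\epsilon$ and $(x_i,f_i,f_i')_{i\le n}$ such that, for every $i$,
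$$\rho_{x_i}(f_i,f_i')>e,\qquad \sum_{j<i}\rho^2_{x_j}(f_i,f_i')\le se^2,\qquad \max_{j<i}\rho_{x_j}(f_i,f_i')\le e/2 .$$
The usual Eluder dimension $d_{\mathcal F}(\epsilon)$ is obtained by taking $s=1$ and dropping the last condition.

The mixed dimension is nondecreasing in $s$. By the definition and Lemma E.3,
$$d^{(0)}_{\mathcal F}\le d_{\mathcal F},\qquad d^{(s)}_{\mathcal F}\le\min\{\lceil s\rceil d_{\mathcal F},\ d^{(\infty)}_{\mathcal F}\}\quad(s>0).\tag{3.1}$$

**Definition 3.3** (Aspect Ratio). A class has aspect ratio at most $q$ if, at every $x$, distinct elements of $\{f(x):f\in\mathcal F\}$ are at distance at least $1/q$ times the diameter of this set.

A class with two values at each point has $q=1$, even if those values depend on the point.

Put $\nu=T^{-4}$. Dimensions are evaluated at scale $\nu$ unless another scale is shown. Let $\mathcal F_0\subseteq\mathcal F$ be a smallest $\nu$-cover in the metric $\sup_x\rho_x$, and let $N_{\mathcal F}=|\mathcal F_0|$. For each $x$, fix a smallest $\nu$-net inside $\{f(x):f\in\mathcal F\}$, and let $M$ be the largest size of these nets. The global and pointwise entropies are
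$$\beta=\log N_{\mathcal F},\qquad\kappa=\log(1+TM).$$
For bandits, $\kappa=O(\log T)$.

**MDPs with General Function Approximation** We consider $K$ episodes of length $H$ and put $T=KH$. The state space is countable, the initial states are adversarial, and the rewards $r_h(s,a)\ge0$ are known. The time-homogeneous kernel $\mathbb P$ belongs to a known class $\mathcal P$. Every model in $\mathcal P$ has value functions in $[0,1]$, as holds when every trajectory has total reward at most one.

Here $x=(s,a)$, and $\rho$ is the Hellinger distance, $\rho^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2$. Let $[\mathbb VV](s,a)$ be the variance of $V(s')$ under $s'\sim\mathbb P(\cdot|s,a)$. Define
$$\mathrm{Regret}(K)=\sum_k\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad \mathrm{Var}_K^*=\sum_{k,h}[\mathbb VV^*_{h+1}](s_h^k,a_h^k).$$

## 4 CASCADED REGRESSION FOR CONTEXTUAL BANDITS

### 4.1 ALGORITHM DESCRIPTION

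UCB-CR runs one cascade of $L$ levels for each scale $\epsilon\in\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$. Its parameters are $c_0=768$ and
$$\iota=\log\frac{8LT}{\delta},\quad\lambda=4\kappa\beta^{1/L},\quad m_l=\beta^{1-l/L}+2\iota,\quad W=6\epsilon,\quad r=2W\sqrt{\beta/\lambda+2\iota}.$$
There are two modes.

- *General mode:* $L\ge1$ is arbitrary, $e_l=100^{l-L}\epsilon$ for $0\le l\le L$, and $Q=6\cdot100^L$.
- *Exact mode*, for aspect ratio $q$: $L=\lceil\log\beta\rceil$, every $e_l=0$, and $Q=6q$.

We may assume $2Q\le T^2$, since our bounds are trivial otherwise.

**Labeled Bases** Level $l\in[L]$ keeps an initially empty list of points $B_l$. Each point carries two estimates of $f_*$, a *local label* and a *global label*.

A function $f$ *fits* $B_l$ if it is within $e_l/4$ of every local label and its squared distances to the global labels sum to at most $r^2$. The basis $B_l$ *spans* $x$ if, for all $f,f'\in\mathcal F$,
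$$\max_{z\in B_l}\rho_z(f,f')\le e_l/2\ \text{ and }\ \sum_{z\in B_l}\rho_z^2(f,f')\le4r^2\quad\Longrightarrow\quad\rho_x(f,f')\le e_l .$$
Spanning does not depend on the labels. Two functions that fit the same labels are within $e_l$ of each other at every spanned point.

The confidence set $\mathcal V_\epsilon$ consists of the functions that fit $B_L$ after ignoring at most $m_L$ local labels. We put $\mathcal V=\bigcap_\epsilon\mathcal V_\epsilon$ and $\mathrm{wid}(x)=\sup_{f,f'\in\mathcal V}\rho_x(f,f')$.

**Regression over Corrections** A cascade has regressors $0,1,\dots,L$. Each aggregates a finite set of experts. Regressor $0$ has *tolerance* $\nu$, and regressor $l\ge1$ has tolerance $e_{l-1}$. The experts of regressors $0$ and $1$ are the members of $\mathcal F_0$.

For $l\ge1$, an expert of regressor $l+1$ is a list of at most $m_l$ pairs in $[T]\times[M]$. The pair $(i,a)$ replaces the local label of the $i$-th point of $B_l$, once that point exists, by the $a$-th element of its net. The expert predicts $f(x)$, where $f$ is chosen by a fixed rule among the functions that fit the corrected basis. There are at most $e^{\kappa m_l}$ such experts.

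---
**Algorithm 1** UCB-CR

For $t=1,\dots,T$:
1. Play $x_t\in\arg\max_{x\in\mathcal X_t}\max_{f\in\mathcal V}f(x)$ and receive $y_t$. If $\mathcal V$ is empty, act arbitrarily.
2. If $\mathrm{wid}(x_t)\in(\epsilon,2\epsilon]$ for some scale $\epsilon$, call CASCADE$_\epsilon(x_t,y_t)$.

---
**Algorithm 2** CASCADE$_\epsilon(x_t,y_t)$

1. Let $l$ be the first level below $L$ whose basis does not span $x_t$. If there is none, let $l=L$.
2. Fix $c\in\{f(x_t):f\in\mathcal V\}$. Collect the expert predictions of regressors $0$ and $l$. Replace by $c$ any prediction that is undefined or farther than $3\epsilon$ from $c$.
3. Without using $y_t$, these two regressors output distributions $p^0,p^l$ on their experts and weights $w^0,w^l>0$. Set $w_t=\min\{w^0,w^l\}$.
4. With probability $w_t/(2c_0Q^2\lambda)$, append $x_t$ to $B_l$. Its global and local labels are the predictions of experts drawn from $p^0$ and $p^l$.
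5. Update these two regressors with $y_t$.

---

Appendix A specifies the regressors.

### 4.2 REGRET BOUND

**Theorem 4.1.** Under Assumption 3.1, UCB-CR has the following guarantees with probability at least $1-\delta$.

(a) In general mode, simultaneously for all $\alpha\ge1/T$,
$$\mathrm{Regret}(T)\le\widetilde O\big(\sqrt{D\Lambda}+D\big)+\alpha T,\qquad D=2^{O(L)}\beta^{1/L}\,d_{\mathcal F}^{(s)}(100^{-L}\alpha),\quad s=\beta^{1-1/L}.$$

(b) In exact mode, if $\mathcal F$ has aspect ratio at most $q$,
$$\mathrm{Regret}(T)=\widetilde O\Big(q\sqrt{d^{(0)}_{\mathcal F}\Lambda}+q^2d^{(0)}_{\mathcal F}\Big).$$

*Proof.* Section 4.3 gives a sketch and Appendix B the details. □

Taking $L=\lceil\sqrt{\log\beta}\rceil$ and using (3.1) gives
$$D\le e^{O(\sqrt{\log\beta})}\,d^{(\beta)}_{\mathcal F}\le\beta^{o(1)}\min\{\beta d_{\mathcal F},\,d^{(\infty)}_{\mathcal F}\}.$$
Taking $L=1$ recovers the product bound without a second-moment class, and hence $d\sqrt\Lambda$ for linear rewards. The other bandit rows of Table 2 are obtained as follows.

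- With $A$ arms, no point can occur twice in Definition 3.2, so $d^{(\infty)}_{\mathcal F}\le A$.
- Parities have $q=1$. The points in Definition 3.2 with $s=0$ are linearly independent over $\mathbb F_2$, so $d_{\mathcal F}^{(0)}\le d$.
- For $1$-Lipschitz functions on $[0,1]^m$ with $m$ fixed, the points are $e/4$-separated, so $d^{(\infty)}_{\mathcal F}(e)=O(e^{-m})$. Here $\beta=T^{O(1)}$. Taking $L=\lceil\sqrt{\log T}\rceil$ and optimizing $\alpha$ gives regret $T^{o(1)}(\Lambda^{\frac1{m+2}}T^{\frac m{m+2}}+T^{\frac m{m+1}})$.

For two-valued classes, part (b) gives $\widetilde O(\sqrt{d_{\mathcal F}\Lambda}+d_{\mathcal F})$. For larger $q$, its leading term cannot be improved.

**Theorem 4.2.** Let $q\ge2$, $m\ge\max\{16,4\log_2q\}$ and $T\ge q^2m$ be integers, and let $\sigma\in(0,1/2]$. There is a class with aspect ratio at most $q$ and $d^{(0)}_{\mathcal F}\le6m+1$ on which every algorithm has expected regret at least $q\sigma\sqrt{mT}/32$, for some instance with all $\sigma_t\le\sigma$.

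*Proof.* See Appendix C. □

### 4.3 PROOF SKETCH

**Regression with Self-Chosen Weights** Consider a regressor with tolerance $e$. In its round $t$, let $u_{t,j}$ be the prediction of expert $j$ and $p_t$ its distribution on experts. Call $j$ *accurate* in that round if $\rho(u_{t,j},f_*(x_t))\le e$. Define
$$\chi_{t,ij}=\mathbf 1\{\rho(u_{t,i},u_{t,j})>20e\},\qquad\ell_{t,j}=\sum_ip_{t,i}\,\chi_{t,ij}\,\rho^2(u_{t,i},u_{t,j})/W^2 .$$

**Lemma 4.3.** Suppose there are $J$ experts, whose predictions in each round are within $W\le3$ of each other. In both settings there is a regressor with weights $w_t\le9$ such that, with probability at least $1-e^{-\iota}$,
$$\sum_{t\le n}w_t\ell_{t,j}\le c_0(\log J+\iota)\tag{4.1}$$
for every $n$ and every expert $j$ that is accurate in the first $n$ rounds. For distributions, $w_t=W^2$. For rewards, with $b_t=\max_j|y_t-u_{t,j}|$,
$$\sum_{t\le n}\frac1{w_t}\le\frac{4n}W+\frac{O(\iota^2)}{W^2}\Big(\iota+\sum_{t\le n}b_t^2\Big).\tag{4.2}$$

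*Proof.* See Appendix A. □

By (4.2), the weights behave on average like $W^2/\sigma_t^2$, although no individual variance is estimated.

**Shrinking the Function Class** By (4.1), level $1$ makes about $\beta$ weighted mistakes. It keeps a $1/\lambda$ fraction of its weight, so $B_1$ has about $\beta/\lambda$ wrong labels. Correcting them determines $f_*$ approximately wherever $B_1$ spans. On these points the effective log-cardinality is only $\kappa\beta/\lambda$.

Level $2$ repeats the argument with this smaller class and fresh observations. After $L$ levels, only $O(\iota)$ labels are wrong. Each basis has size bounded in terms of the mixed dimension, so each level absorbs total weight about $\lambda d^{(s)}_{\mathcal F}$.

**Lemma 4.4.** In both settings, with probability at least $1-3\delta/4$, we have $f_*\in\mathcal V$ at all times. On the same event, the cascade at each scale $\epsilon$ satisfies $|B_L|\le D_\epsilon$ and $\sum_tw_t\le D_\epsilon$, where the sum is over its calls and
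$$D_\epsilon=\begin{cases}O\big(LQ^4\lambda\iota\,d_{\mathcal F}^{(s)}(e_1)\big),\ \ s=\max\{1,\beta/\lambda\},&\text{in general mode},\\ O\big(LQ^2\lambda\iota\,d_{\mathcal F}^{(0)}\big)&\text{in exact mode}.\end{cases}$$

*Proof.* See Appendix B.1. □

## 5 CASCADED REGRESSION FOR REINFORCEMENT LEARNING

### 5.1 ALGORITHM DESCRIPTION

We run the same cascades on $\mathcal F=\mathcal P$ with the Hellinger distance and $\delta=1/K$. The observation is the next state. Transitions from all steps of an episode enter the same cascades.

---
**Algorithm 3** MB-CR

For $k=1,\dots,K$:
1. Observe $s_1^k$. Choose $P_k\in\mathcal V$ with the largest optimal value at $s_1^k$, and let $\pi^k$ be its optimal policy. If $\mathcal V$ is empty, act arbitrarily.
2. For $h=1,\dots,H$, follow $\pi^k$. If $\mathrm{wid}(s_h^k,a_h^k)\in(\epsilon,2\epsilon]$ for some scale $\epsilon$, call CASCADE$_\epsilon((s_h^k,a_h^k),s_{h+1}^k)$.

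---

### 5.2 REGRET BOUND

**Theorem 5.1.** MB-CR satisfies
$$\mathbb E\,\mathrm{Regret}(K)=\widetilde O\Big(\sqrt{D\,\mathbb E\,\mathrm{Var}_K^*}+D\Big).$$
In general mode, $D=2^{O(L)}\kappa\beta^{1/L}d^{(s)}_{\mathcal P}$ with $s=\max\{1,\beta^{1-1/L}/\kappa\}$. In exact mode, for aspect ratio $q$, $D=q^2\kappa\,d^{(0)}_{\mathcal P}$.

*Proof.* See Appendix D. □

With $L=\lceil\sqrt{\log\beta}\rceil$, up to logarithms,
$$D\le\beta^{o(1)}\min\{d_{\mathcal P}\log N_{\mathcal P},\ \kappa\,d_{\mathcal P}^{(\infty)}\}.$$
As in earlier horizon-free bounds, $H$ enters only through logarithms and the scale $\nu$.

Suppose each action either succeeds or fails, with a known next-state law in each case, and an unknown Boolean rule decides which. Then $q=1$ and $M\le2$, so $D=\widetilde O(d_{\mathcal P})$.

For tabular MDPs, $d^{(\infty)}_{\mathcal P}\le SA$ and $\kappa=\widetilde O(S)$. Thus $D=\widetilde O((S^2A)^{1+o(1)})$, compared with $S^3A^2$ from the general theorem of Wang et al. (2025). A factor $S$ still separates this from specialized tabular algorithms.

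## 6 CONCLUSION

The costs of exploration and estimation need not multiply. A cascade of regressions over lists of mistakes replaces their product by one dimension, while retaining second-order and horizon-free guarantees. Three questions remain open: whether the factor $(\log N_{\mathcal F})^{o(1)}$ is necessary, whether the cascade can be made oracle-efficient, and which quantity determines the minimax regret of each individual class.

## REFERENCES

- Anonymous. Multi-level regression for nonlinear contextual bandits and RL: Second-order and horizon-free regret bounds. ICLR submission, 2025.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 2018.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.
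- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- J. Huang, H. Zhong, L. Wang, and L. Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. *AISTATS*, 2024.
- Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- A. Pacchiano. Second order bounds for contextual bandits with function approximation. *ICLR*, 2025.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, and W. Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*, 2024.
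- R. Wang, R. Salakhutdinov, and L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*, 2020.
- Z. Wang, D. Zhou, J. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.
- H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.

## A PROOF OF LEMMA 4.3

Each expert has a wealth $G_j$, initially $1$, and $p_j\propto G_j$. We omit the round index where possible. Expectations are conditional on the past and the current point.

### A.1 REWARDS

**The Regressor** Let $\bar\ell=\sum_jp_j\ell_j\in[0,1]$. Sort rounds into buckets according to $\bar\ell\in(2^{-i-1},2^{-i}]$ for $0\le i<\lceil\log_2T\rceil$. One further bucket holds all smaller values.

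Let $Y_n$ be $1$ plus the sum of $b^2$ over the first $n$ rounds of a bucket. In the $n$-th round of that bucket, set
$$\eta_n=\min\Big\{\frac14,\ \frac{Wn}{640\,\iota\,Y_{n-1}}\Big\},\qquad w=\eta_nW .$$
After seeing $y$, multiply $G_j$ by $e^{Z_j}$, where
$$Z_j=\eta\phi_j+\ell_j\Big(\eta^2b^2-\frac{\eta W}8\Big),\qquad\phi_j=\sum_ip_i\chi_{ij}\frac{u_j-u_i}W\Big(y-\frac{u_i+u_j}2\Big).$$
Antisymmetry gives $\sum_jp_j\phi_j=0$. Cauchy–Schwarz gives $\phi_j^2\le\ell_jb^2\le1$.

**An Accurate Expert Gains Wealth** Suppose $j$ is accurate and $\chi_{ij}=1$. Then $|f_*(x)-u_j|\le|u_j-u_i|/4$, so
$$(u_j-u_i)\Big(f_*(x)-\frac{u_i+u_j}2\Big)\ge\frac{(u_j-u_i)^2}4 .$$
Hence $\mathbb E\phi_j\ge W\ell_j/4$. Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$,
$$\mathbb E\,e^{-Z_j+w\ell_j/8}\le(1-\eta\,\mathbb E\phi_j)\,e^{\eta W\ell_j/4}\le1 .$$
Thus $\exp(\sum_tw_t\ell_{t,j}/8)/G_j$, stopped before the first round in which $j$ is inaccurate, is a nonnegative supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-e^{-\iota}$, every expert that has been accurate so far satisfies
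$$\tfrac18\sum_{t\le n}w_t\ell_{t,j}\le\log G_j+\log J+\iota .\tag{A.1}$$

**The Total Wealth Is Bounded** We have $|Z_j|\le1$ and
$$Z_j^2\le3\ell_j\big(\eta^2b^2+\eta^4b^4+\eta^2W^2/64\big).$$
Using $e^z\le1+z+z^2$, $\eta\le1/4$ and $W\le3$, we obtain
$$\log\sum_jp_je^{Z_j}\le\bar\ell\,\big(5\eta^2b^2-\eta W/16\big).\tag{A.2}$$

Within a bucket, $\eta_i\ge(i/n)\eta_n$ for $i\le n$. Therefore $n\eta_n\le2\sum_{i\le n}\eta_i$, which gives $\eta_n^2Y_{n-1}\le\frac{W}{320\iota}\sum_i\eta_i$. Also $\sum_nb_n^2/Y_{n-1}\le2\log(1+T)\le2\iota$. Together these yield
$$\sum_n\eta_n^2b_n^2\le\frac W{160}\sum_n\eta_n .$$
The sum of (A.2) over bucket $i$ is thus at most $2^{-i}(5W/160-W/32)\sum_n\eta_n=0$. The last bucket has $\bar\ell\le1/T$ and contributes at most $1$. So $\log G_j\le\log J+1$ at all times, and (A.1) gives (4.1).

Finally, $1/w\le4/W+640\iota Y_{n-1}/(W^2n)$. Summing the harmonic series in each of the $O(\iota)$ buckets gives (4.2).

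### A.2 DISTRIBUTIONS

Let $\psi_{ji}=(\sqrt{u_j}-\sqrt{u_i})/(\sqrt{u_j}+\sqrt{u_i})\in[-1,1]$, with $0/0=0$. After seeing $y$, multiply $G_j$ by $1+\phi_j/48$, where $\phi_j=\sum_ip_i\chi_{ij}\psi_{ji}(y)$. By antisymmetry the total wealth stays equal to $J$.

Write $a=\sqrt{u_j}$, $b=\sqrt{u_i}$ and $\varrho=\rho(u_i,u_j)$. Pointwise,
$$a^2\frac{a-b}{a+b}-\frac{a^2-b^2}4=(a-b)^2\frac{3a+b}{4(a+b)}\ge\frac{(a-b)^2}4 .$$
Summing gives $\mathbb E_{u_j}\psi_{ji}\ge\varrho^2/2$. Also $\mathbb E_{u_j}\psi_{ji}^2\le\|a-b\|_2^2=2\varrho^2$.

Suppose $j$ is accurate and $\varrho>20e$. By Lemma E.2, under the true law,
$$\mathbb E\psi_{ji}\ge\varrho^2/2-4e\varrho-2e^2\ge\varrho^2/4,\qquad\mathbb E\psi_{ji}^2\le2(\varrho+e)^2\le3\varrho^2 .$$
Hence $\mathbb E\phi_j\ge W^2\ell_j/4$ and $\mathbb E\phi_j^2\le3W^2\ell_j$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,
$$\mathbb E(1+\phi_j/48)^{-1}\le1-W^2\ell_j/384 .$$
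So $\exp(\sum_tW^2\ell_{t,j}/384)/G_j$, stopped as before, is a supermartingale. Ville's inequality, a union bound and $G_j\le J$ give (4.1). □

## B PROOF OF THEOREM 4.1

### B.1 PROOF OF LEMMA 4.4

Call a local label in $B_l$ *wrong* if it is farther than $e_l/4$ from the value of $f_*$ at its point.

**Two Facts** Let $x$ be passed to the cascade at scale $\epsilon$, and let $u,u'$ be values of members of $\mathcal F$ at $x$. All predictions and labels are such values.

- (F1) If $\rho(u,f_*(x))\le\nu$, then $\rho(u,f_*(x))\le e_0\le e_l/4$ for all $l\ge1$.
- (F2) If $\rho(u,f_*(x))>e_l/4$ and $\rho(u',f_*(x))\le e_{l-1}$, then $\rho(u,u')>20e_{l-1}$ and $\rho(u,u')\ge W/Q$.

To see this, note that $2Q\le T^2$ implies $\nu\le\epsilon/(QT)$. In general mode both facts follow from $e_0=W/Q$ and $e_l/4=25e_{l-1}$. In exact mode, $\mathrm{wid}(x)>\epsilon$, so distinct values at $x$ are more than $\epsilon/q=W/Q>\nu$ apart. This again gives both facts.

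**The Good Event** Let $I_t$ indicate that $x_t$ is appended to a basis. Its conditional probability is $\pi_t=w_t/(2c_0Q^2\lambda)\le1$. For each cascade we require:

1. Inequality (4.1) for its $L+1$ regressors.
2. The first bound of Lemma E.1, for each $l$, applied to the indicators that a wrong label is appended to $B_l$.
3. The same bound applied to $X_t=I_t\min\{1,(g_t-21\nu)_+^2/W^2\}$, where $g_t$ is the distance from the global label to $f_*(x_t)$.
4. The second bound of Lemma E.1 applied to $I_t$.

There are at most $5LT$ events, each failing with probability at most $e^{-\iota}$. So all of them hold with probability at least $1-3\delta/4$.

**Validity** We prove by induction on time that, in every cascade,
$$\text{each }B_l\text{ has at most }m_l\text{ wrong labels, and }\sum_tI_tg_t^2\le r^2.\tag{B.1}$$

Suppose (B.1) has held before the current call. Then $f_*\in\mathcal V$ at this call and at all earlier ones. So $\rho(c,f_*(x))\le2\epsilon$ in step 2 of Algorithm 2. As all tolerances are at most $\epsilon$, that step has never replaced an accurate prediction.

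Every regressor has an expert that is accurate in all its rounds, including the current one. For regressors $0$ and $1$, take the member of $\mathcal F_0$ nearest to $f_*$ and use (F1). For regressor $l+1$, take the list that replaces each currently wrong label of $B_l$ by a net element within $\nu$ of the truth. By (F1) and (B.1), $f_*$ fits the corrected basis now and at all earlier times. Regressor $l+1$ is used only at points spanned by $B_l$, so this expert's predictions are within $e_l$ of $f_*$. The list is random, but (4.1) holds for all experts simultaneously.

Let $j$ be this expert for regressor $l$. By (F2), the conditional probability of appending a wrong label to $B_l$ in one of its rounds is at most $\pi_tQ^2\ell_{t,j}$. If regressor $l$ has $J_l$ experts, events 1 and 2 therefore bound the number of wrong labels by
$$(\log J_l+\iota)/\lambda+\iota .$$
For $l=1$, this is at most $\beta/\lambda+2\iota\le m_1$. For $l>1$, we have $\log J_l+\iota\le2\kappa m_{l-1}$, so it is at most
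$$\frac{m_{l-1}}{2\beta^{1/L}}+\iota\le m_l .$$

Now let $j$ be the accurate expert of regressor $0$. If $g_t>21\nu$, the distance from the global label to $u_{t,j}$ exceeds $20\nu$, is at least $g_t-21\nu$, and is at most $W$. So the truncation in $X_t$ is inactive, and the conditional mean of $X_t$ is at most $\pi_t\ell_{t,j}$. Events 1 and 3 give $\sum_tX_t\le\beta/\lambda+2\iota$. Since $21\nu\sqrt T\le W$,
$$\Big(\sum_tI_tg_t^2\Big)^{1/2}\le21\nu\sqrt T+W\sqrt{\beta/\lambda+2\iota}\le r .$$
This completes the induction.

**Size of the Bases** When $x$ is appended to $B_l$, there is a pair $f,f'$ with
$$\rho_x(f,f')>e_l,\qquad\sum_{z\in B_l}\rho_z^2(f,f')\le4r^2,$$
and with $\rho_z(f,f')\le e_l/2$ at all but $2\lfloor m_L\rfloor$ earlier points of $B_l$. For $l<L$, this holds because $x$ is not spanned. For $l=L$, take two members of $\mathcal V\subseteq\mathcal V_\epsilon$ that witness $\mathrm{wid}(x)>\epsilon$.

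In general mode, $e_l\ge W/Q$ gives $4r^2\le48Q^2\iota\,se_l^2$. Lemma E.3 then yields $|B_l|=O(Q^2\iota)\,d_{\mathcal F}^{(s)}(e_1)$.

In exact mode, the pair differs by more than $\nu$ at $x$ and agrees exactly at the non-exceptional points. Use $2\lfloor m_L\rfloor+1$ buckets, and put each new point into a bucket that contains none of its exceptions. Each bucket satisfies Definition 3.2 with $s=0$ and $e=\nu$. Hence $|B_l|=O(\iota)\,d^{(0)}_{\mathcal F}$.

Finally, event 4 gives
$$\sum_tw_t\le4c_0Q^2\lambda\Big(\sum_l|B_l|+\iota\Big)\le D_\epsilon .\qquad\square$$

### B.2 REGRET ANALYSIS

Let $\varepsilon_t=y_t-f_*(x_t)$. Work on the event of Lemma 4.4 and the event $\sum_t\varepsilon_t^2\le2\Lambda+\iota$ from Lemma E.1. Together they have probability at least $1-\delta$. Since $f_*\in\mathcal V$, optimism bounds the regret of round $t$ by $\mathrm{wid}(x_t)$.

Fix a scale $\epsilon$ whose cascade is called $n$ times. These rounds cost at most $nW$. In each of them, all predictions are within $W$ of $f_*(x_t)$, so $b_t\le|\varepsilon_t|+W$.

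Use $1/w_t\le1/w^0+1/w^l$ and sum (4.2) over the regressors. Cauchy–Schwarz gives
$$(nW)^2\le\Big(\sum_tw_t\Big)\Big(\sum_t\frac{W^2}{w_t}\Big)\le O(D_\epsilon\iota^2)\,\big(nW+L\iota+\Lambda\big).$$
Solving for $nW$ yields $nW=\widetilde O(\sqrt{D_\epsilon\Lambda}+D_\epsilon)$.

Rounds with width at most $\alpha$ cost at most $\alpha T$. Every other round belongs to one of $O(\log T)$ scales $\epsilon\ge\alpha/2$. In general mode these scales have $e_1\ge100^{-L}\alpha$, and $\max\{1,\beta/\lambda\}\le\beta^{1-1/L}$. This proves (a).

In exact mode, $\beta^{1/L}=O(1)$, so $D_\epsilon=\widetilde O(q^2d_{\mathcal F}^{(0)})$. Taking $\alpha=1/T$ proves (b). □

## C PROOF OF THEOREM 4.2

Let $n=2^m$ and $\Delta=\frac18\sqrt{m/T}$, so that $q\Delta\le1/8$. For a matrix $B\in\{0,1\}^{n\times n}$, define $n$ functions on $n$ arms by
$$f_i(i)=2\sigma(\tfrac12+q\Delta),\qquad f_i(j)=2\sigma(\tfrac12+\Delta B_{ij})\quad(j\ne i).$$
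Rewards take values in $\{0,2\sigma\}$, so their variances are at most $\sigma^2$. The aspect ratio is at most $q$.

**Dimension** Take a sequence $(x_i,f_i,f_i')_{i\le k}$ as in Definition 3.2 with $s=0$. Its points are distinct. Its pairs form a forest on the set of functions. Indeed, the earliest edge $i$ of a cycle would join functions that differ at $x_i$, while every other edge of the cycle joins functions that agree at $x_i$.

If two distinct functions agree at an arm, their entries of $B$ in that column agree. For a uniformly random $B$, these events are independent across columns and across the edges of a forest. So a sequence of length $k$ exists with probability at most $2^{3mk}2^{-k(k-1)/2}$. This is less than $1$ for $k=6m+2$. Fix a matrix with no such sequence.

**Regret** Let $\mathbb P_0$ be the law of the interaction when every arm has mean $\sigma$. Choose an arm $i$ pulled at most $T/n$ times in expectation under $\mathbb P_0$. Let $E$ be the event that it is pulled more than $T/\sqrt n$ times. Then $\mathbb P_0(E)\le1/\sqrt n$.

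Stop the interaction as soon as $E$ occurs, before observing that reward. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+z)\,\|\,\mathrm{Ber}(\frac12))\le4z^2$ and $q^2\le\sqrt n$. By the chain rule, the divergence of the stopped law under $f_i$ from that under $\mathbb P_0$ is at most
$$4\Delta^2T+4q^2\Delta^2T/\sqrt n\le m/8 .$$
Data processing gives $\mathbb P_i(E)\le(m/8+\log2)/\log\sqrt n\le1/2$.

Outside $E$, at least $T/2$ pulls each lose at least $2\sigma(q-1)\Delta\ge\sigma q\Delta$. The expected regret is therefore at least $\sigma q\Delta T/4=q\sigma\sqrt{mT}/32$. □

## D PROOFS FOR REINFORCEMENT LEARNING

Let $\varrho_{k,h}$ be the Hellinger distance between $P_k$ and $\mathbb P$ at $(s_h^k,a_h^k)$. Let $\mathbb E_k$ condition on everything up to the choice of $P_k$. Put
$$\xi_k=\mathbb E_k\min\Big\{1,\sum_h\varrho_{k,h}^2\Big\},\qquad v_k=\mathbb E_k\sum_h[\mathbb VV_{h+1}^*](s_h^k,a_h^k).$$

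**Lemma D.1.** If $\mathbb P\in\mathcal V$ at the start of episode $k$, the regret of that episode is $O(\sqrt{\xi_kv_k}+\xi_k)$.

*Proof.* Drop the index $k$ and evaluate all functions along the trajectory. Let $\tau$ be the first step at which $\sum_{h\le\tau}\varrho_h^2>1$, or $H+1$ if there is none. This is a stopping time, and
$$\mathbb E\sum_{h<\tau}\varrho_h^2\le\xi,\qquad\Pr(\tau\le H)\le\xi .$$

Let $\bar V$ be the optimal value function of $P_k$. Define
$$U=\bar V-V^\pi,\qquad\delta_h=(P_k-\mathbb P)\bar V_{h+1},\qquad\Gamma=\mathbb E\sum_{h<\tau}|\delta_h| .$$
Then $|U|\le1$, $U_{H+1}=0$ and $U_h=\delta_h+\mathbb PU_{h+1}$. Hence $U_1\le\Gamma+\xi$. Telescoping gives
$$\mathbb E\sum_{h<\tau}\mathbb VU_{h+1}\le\mathbb EU_\tau^2+\mathbb E\sum_{h<\tau}\big[U_h^2-(\mathbb PU_{h+1})^2\big]\le\xi+2\Gamma .$$

Next let $G=V^*-V^\pi\in[0,1]$. The differences $G_h-\mathbb PG_{h+1}$ are nonnegative and have expected sum $G_1$. The same telescoping gives $\mathbb E\sum_h\mathbb VG_{h+1}\le2G_1$. By optimism, $G_1\le U_1\le\Gamma+\xi$. Since $\bar V=V^*-G+U$,
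$$\mathbb E\sum_{h<\tau}\mathbb V\bar V_{h+1}\le3v+12\Gamma+9\xi .$$

Lemma E.2, applied to $\bar V_{h+1}-\mathbb P\bar V_{h+1}$, gives $|\delta_h|\le\varrho_h\sqrt{8\,\mathbb V\bar V_{h+1}}+2\varrho_h^2$. By Cauchy–Schwarz,
$$\Gamma\le\sqrt{8\xi(3v+12\Gamma+9\xi)}+2\xi .$$
Thus $\Gamma=O(\sqrt{\xi v}+\xi)$, and the regret $G_1$ is at most $\Gamma+\xi$. □

*Proof of Theorem 5.1.* Work on the event of Lemma 4.4. The set $\mathcal V$ changes only when some last-level basis grows. So it changes in at most $\sum_\epsilon D_\epsilon$ episodes.

In every other episode, both $P_k$ and $\mathbb P$ remain in $\mathcal V$, and $\varrho_{k,h}\le\mathrm{wid}(s_h^k,a_h^k)$. If step $t$ of such an episode is passed to a cascade, then $\varrho_{k,h}^2\le W^2=w_t$. Otherwise $\varrho_{k,h}\le1/T$. Therefore
$$\sum_k\min\Big\{1,\sum_h\varrho_{k,h}^2\Big\}\le1+2\sum_\epsilon D_\epsilon=\widetilde O(D).$$

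The failure event has probability at most $1/K$. It adds at most $1$ to the expectation of this sum and at most $1$ to the expected regret. So $\mathbb E\sum_k\xi_k=\widetilde O(D)$. Since $\mathbb E\sum_kv_k=\mathbb E\,\mathrm{Var}_K^*$, Lemma D.1 and Cauchy–Schwarz finish the proof. □

## E AUXILIARY LEMMAS

**Lemma E.1.** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\iota}$:
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mu_t+\iota,\qquad\sum_{t\le n}\mu_t\le2\sum_{t\le n}X_t+2\iota .$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\sum_t(X_t-2\mu_t)$ and $\exp\sum_t(\mu_t/2-X_t)$ are supermartingales. Apply Ville's inequality. □

**Lemma E.2.** If $|u|\le1$ and $\varrho$ is the Hellinger distance between $P$ and $P'$, then
$$|\mathbb E_{P'}u-\mathbb E_Pu|\le\varrho\sqrt{8\,\mathbb E_Pu^2}+2\varrho^2,\qquad\sqrt{\mathbb E_{P'}u^2}\le\sqrt{\mathbb E_Pu^2}+\sqrt2\,\varrho .$$

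*Proof.* Let $z=\sqrt{P'}-\sqrt P$, so that $\|z\|_2^2=2\varrho^2$ and $P'-P=2z\sqrt P+z^2$. The first bound follows from Cauchy–Schwarz and the second from the triangle inequality. □

**Lemma E.3.** Let $e,s>0$, and let $a\ge0$ and $b\ge1$ be integers. Suppose that for each $i\le n$ some pair of functions

- is more than $e$ apart at $x_i$,
- has squared distances summing to at most $bse^2$ over the earlier points, and
- is more than $e/2$ apart at no more than $a$ earlier points.

Then $n\le(a+b)\,d^{(s)}_{\mathcal F}(e)$.

*Proof.* Place the points in order into $a+b$ buckets. When $x_i$ arrives, at least $b$ buckets contain none of its exceptional points. In one of these, the squared distances sum to at most $se^2$. Put $x_i$ there. Every bucket then satisfies Definition 3.2. □

Taking $a=0$ and $s=1$ gives $d^{(b)}_{\mathcal F}\le b\,d^{(1)}_{\mathcal F}\le b\,d_{\mathcal F}$, as used in (3.1).
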